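# Nearly Parametric Regret for Shrinkage of Independent Normal Means Under Informative Optional Stopping

Claude

*Autonomous unpublished manuscript*

Unequal variances in hierarchical models usually come from unequal sample sizes, and a sample size often depends both on the unknown mean and on the results seen so far. The first dependence undermines likelihood-based empirical Bayes methods, and the second undermines Stein's unbiased risk estimate (SURE). We allow both. We study $p$ independent Gaussian units, each stopped within a fixed time interval by an arbitrary unknown rule, possibly under continuous monitoring. When the means have a bounded fourth moment, the minimax regret relative to the best normal-prior shrinkage rule with bounded location is of exact order $(\log p)/p$. Tuning cannot reach this rate: every linear shrinkage estimator whose data-driven coefficients are uniformly smooth functions of the sample size has worst-case regret of order at least $p^{-1/2}$. When the means lie in a bounded interval, our construction has regret $O(p^{-1+\varepsilon})$, for any fixed $\varepsilon>0$, relative to the Bayes rules of all priors on that interval. We also show that the rate for normal priors fails if stopping is coordinated across units in an unreported order.

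KEY WORDS: Empirical Bayes; Heteroscedasticity; Informative stopping; Minimax regret; Shrinkage estimator.

## 1. INTRODUCTION

Since Robbins (1956) and James and Stein (1961), a basic promise of empirical Bayes has been that one can estimate many means nearly as well as if the best prior were known. In applications the means are measured with unequal precision, and the precision is seldom assigned at random. Brown (2008) observed that stronger baseball players get more at-bats. It is equally natural for a player to lose at-bats after an unlucky start. A sample size then reflects both the true mean and the realized noise.

These two effects have mostly been studied separately. For fixed designs with a common prior, nonparametric maximum likelihood has regret of order $1/p$ up to logarithms (Jiang and Zhang 2009; Jiang 2020). Xie, Kou, and Brown (2012) showed that tuning a shrinkage rule by SURE (Stein 1981) stays asymptotically optimal when the variances are related to the means. Weinstein et al. (2018), Chen (2022), and Ghosh et al. (2025) developed richer methods for that situation. These works need each observation to be centered at its mean given its variance, a property that optional stopping destroys.

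In the other direction, Adusumilli, Gu, and Tao (2026) obtained regret guarantees for likelihood methods in adaptive experiments, where the design reacts to the data but not to the unknown means. Dependence on both is allowed in panel models with feedback. For a fixed number of periods, Bonhomme, Dano, and Graham (2025) characterized the moment conditions that remain valid there.

This article shows that a nearly parametric rate survives when both effects are present, with no model for either and no limit on the number of interim looks. We assume independent Gaussian units whose sample sizes lie within a fixed ratio of one another. Against the parametric family of Xie, Kou, and Brown, with bounded location and a fourth-moment condition on the means, the minimax regret has order $(\log p)/p$. Against all priors on a bounded interval containing the means, it is $p^{-1+o(1)}$.

The usual strategy of estimating the risk of each rule and then choosing or averaging rules cannot give the first rate. Two stopping schemes can be hard to tell apart and yet call for tuning parameters that differ by order $p^{-1/4}$. However, such schemes leave information about each mean in the last stretch of that unit's data. Our estimator uses this information to recover what it loses through imperfect tuning.

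Section 2 sets up the problem and defines the estimator. Section 3 treats normal priors, and Section 4 treats arbitrary priors. Section 5 gives lower bounds for tuning and for coordinated stopping. Section 6 is a summary, and the proofs are in the Appendix.

## 2. BASIC SETUP

Fix $T>1$. The running sum of the observations on unit $i$ is
$$S_i(t)=\theta_it+W_i(t),\qquad i=1,\dots,p.\tag{2.1}$$
Here $W_i$ is a standard Brownian motion for some filtration, and sampling ends at a stopping time $\tau_i\in[1,T]$ of that filtration. The $p$ filtrations are independent. The vector $\boldsymbol\theta$ is fixed, so each stopping rule may depend on $\boldsymbol\theta$, on the unit's own past, and on private randomness. The rules are unknown and may differ across units.

We observe the *records* $(S_i(t):t\le\tau_i)$. The sample mean and its nominal variance are $X_i=S_i(\tau_i)/\tau_i$ and $A_i=1/\tau_i$. Deterministic $\tau_i$ give the usual model $X_i\sim N(\theta_i,A_i)$.

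Our upper bounds also cover normal data that are collected and monitored on any fixed grid of times. Joining the recorded sums by independent Brownian bridges produces (2.1), and averaging an estimator over the bridges cannot increase its risk.

Write $\langle x,z\rangle=p^{-1}\sum_ix_iz_i$ and $\|x\|^2=\langle x,x\rangle$. A rule $g(t,s)$ gives the estimator $\hat\theta_i^g=g(\tau_i,S_i(\tau_i))$. The regret relative to a class $\mathcal G$ of rules is
$$\operatorname{Reg}(\hat{\boldsymbol\theta},\mathcal G)=E\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2-\inf_{g\in\mathcal G}E\|\hat{\boldsymbol\theta}^g-\boldsymbol\theta\|^2 .$$
The oracle that picks $g$ thus knows $\boldsymbol\theta$ and all the stopping rules.

Fix $M>0$. The class $\mathcal N$ consists of the normal-prior rules
$$g_{\lambda,\mu}(t,s)=\frac{\lambda s+\mu}{1+\lambda t},\qquad 0\le\lambda\le\infty,\quad|\mu|\le M,$$
which give the familiar estimates $(\lambda X_i+A_i\mu)/(\lambda+A_i)$. The class $\mathcal P$ consists of
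$$g_\pi(t,s)=\frac{\int\theta e^{\theta s-\theta^2t/2}\,\pi(d\theta)}{\int e^{\theta s-\theta^2t/2}\,\pi(d\theta)}$$
for all priors $\pi$ on $[-M,M]$.

To build the estimator, start with one *feature*, a function $f(t,s)$ with $f(0,0)=0$. Let $G_i(t)=f(t,S_i(t))$, with $G_i(t)=0$ for $t<0$. Put $h_k=2^{-k}$ and $J=\lceil8\log_2p\rceil$. For $0\le k\le J$, define
$$U_{ik}(t)=\frac1{h_k}\int_{t-h_k}^tG_i(r)\,dr,\qquad\Delta_{ik}=U_{ik}(\tau_i)-U_{i,k-1}(\tau_i),$$
with $U_{i,-1}=0$. A dot denotes the time derivative. As in Wald's identity,
$$\int_0^{\tau_i}\dot U_{ik}\,dS_i=\theta_iU_{ik}(\tau_i)+\int_0^{\tau_i}\dot U_{ik}\,dW_i,\tag{2.2}$$
and the last term has mean zero under every stopping rule.

The noise in (2.2) has size about $h_k^{-1/2}$, while $\Delta_{ik}$ has size about $h_k^{1/2}$. We therefore use the two only in products:
$$H^f_{ij}=\frac1p\sum_{k=0}^J\Delta_{ik}\,(U_{jk}+U_{j,k-1})(\tau_j),\qquad
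y^f_i=\frac1p\sum_{j=1}^p\sum_{k=0}^J\Delta_{ik}\int_0^{\tau_j}(\dot U_{jk}+\dot U_{j,k-1})\,dS_j .$$
Then $y^f$ estimates $H^f\boldsymbol\theta$, and each scale contributes a comparable amount of noise.

The matrix $H^f$ is not symmetric, but its quadratic form is a telescoping sum of differences of squares:
$$\langle z,H^fz\rangle=\langle z,\Phi^f\rangle^2,\qquad\Phi^f_i=U_{iJ}(\tau_i).\tag{2.3}$$
The vector $\Phi^f$ is essentially the stopped value of the feature. This way of splitting a product by scales is borrowed from the paraproduct of Bony (1981).

Now take features $f_l$ with weights $w_l>0$, and set $H=\sum_lw_lH^{f_l}$ and $y=\sum_lw_ly^{f_l}$. Each $g\in\mathcal G$ will have an exact or approximate expansion $\sum_lb_l(g)f_l$. Put $v_g=\sum_lb_l(g)\Phi^{f_l}$ and $\mathcal V=\{v_g:g\in\mathcal G\}$. Let $\Pi(x)$ be the convex hull of the points of $\mathcal V$ nearest to $x$. For $\kappa>0$, the *corrected estimator* is a solution of
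$$\hat{\boldsymbol\theta}\in\Pi(\hat{\boldsymbol\theta})+\kappa\,(y-H\hat{\boldsymbol\theta}).\tag{2.4}$$

## 3. RISK PROPERTIES OF THE CORRECTED ESTIMATOR

Our first result is deterministic. Let $\zeta=y-H\boldsymbol\theta$ and $|b|_w^2=\sum_lb_l^2/w_l$, and define
$$\Gamma=\sup_{g,g'\in\mathcal G}\left\{\frac{|b(g)-b(g')|_w^2}{2\kappa}-\frac{\|v_g-v_{g'}\|^2}8\right\}.$$

*Theorem 3.1.* If $\mathcal V$ is compact, then (2.4) has a solution. Every solution satisfies, for all $g\in\mathcal G$,
$$\|\hat{\boldsymbol\theta}-\boldsymbol\theta\|^2-\|v_g-\boldsymbol\theta\|^2\le\Gamma+2\kappa^2\|\zeta\|^2+2\kappa\langle v_g-\boldsymbol\theta,\zeta\rangle .$$

The cost of poor tuning is governed by the quantities $\langle\hat{\boldsymbol\theta}-\boldsymbol\theta,\Phi^{f_l}\rangle^2$, which we never estimate. By (2.3), the correction in (2.4) lowers the loss by a multiple of the same quantities, so they cancel. The remaining term that is linear in $\zeta$ has mean nearly zero because the units are independent.

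For the class $\mathcal N$, put $\gamma=\lambda T/(1+\lambda T)$, $\nu=(1-\gamma)\mu$, $x(t)=1-\max(t,1)/T$, and $q=1-1/(2T)$. For $1\le t\le T$,
$$g_{\lambda,\mu}(t,s)=\frac{\gamma s/T+\nu}{1-\gamma x(t)}=\sum_{l\ge0}(\gamma q)^l\Big(\frac{\gamma s}T+\nu\Big)\Big(\frac{x(t)}q\Big)^l.\tag{3.1}$$
We use the features $\min(t,1)(x(t)/q)^ls$ and $\min(t,1)(x(t)/q)^l$ for $l\ge0$. All weights equal one, and the coefficients are read from (3.1). We assume

(A) $\ p^{-1}\sum_i\theta_i^4\le M_4$, where $M_4>3$ is fixed.

Throughout, $c$ and $C$ denote positive constants that depend only on $T$, $M$, and $M_4$, unless stated otherwise.

*Theorem 3.2.* There is a constant $\kappa=\kappa(T,M,M_4)$ such that, for all $p\ge2$, all $\boldsymbol\theta$ satisfying (A), and all stopping rules in model (2.1),
$$\operatorname{Reg}(\hat{\boldsymbol\theta},\mathcal N)\le C\,\frac{\log p}p .$$

Although $\mathcal N$ has only two parameters, the logarithm cannot be removed.

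*Theorem 3.3.* For all large $p$, every estimator $\tilde{\boldsymbol\theta}$ satisfies
$$\sup\operatorname{Reg}(\tilde{\boldsymbol\theta},\mathcal N)\ge c\,\frac{\log p}p,$$
where the supremum is over $\boldsymbol\theta$ satisfying (A) and all stopping rules in model (2.1).

The proof hides an independent perturbation at each dyadic time scale, and each one costs order $1/p$.

## 4. NONPARAMETRIC SHRINKAGE ESTIMATION

We now drop the normal form of the prior and assume

(B) $\ \max_i|\theta_i|\le M$.

Fix $\varepsilon\in(0,1)$. Put $\rho=p^{-\varepsilon/27}$, $m=\lceil54/\varepsilon\rceil$, $L=\log p$, and $R=(T+1)L$. Let $\chi\ge0$ be a smooth function supported in $[-1,1]$ whose integer translates sum to one.

Each point $(t_0,s_0)\in\rho^2\mathbb Z\times\rho\mathbb Z$ has a *cell* $\{|t-t_0|\le\rho^2,\ |s-s_0|\le\rho\}$. For every cell that meets $[1,T]\times[-R,R]$, and all $j,k\ge0$ with $j+k<m$, we use the feature
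$$\chi\Big(\frac{t-t_0}{\rho^2}\Big)\chi\Big(\frac{s-s_0}\rho\Big)\Big(\frac{t-t_0}{\rho^2}\Big)^j\Big(\frac{s-s_0}\rho\Big)^k$$
with coefficient $\rho^{2j+k}\partial_t^j\partial_s^kg(t_0,s_0)/(j!\,k!)$.

Let $n_l$ count the units whose path $(t,S_i(t))$ visits the cell of feature $l$ by time $\tau_i$. Set $w_l=p/\max(n_l,1)$ and $\kappa=\rho^{-6}$. For $p$ below a fixed threshold we simply estimate by zero.

*Theorem 4.1.* There is a constant $C=C(T,M,\varepsilon)$ such that, for all $\boldsymbol\theta$ satisfying (B) and all stopping rules in model (2.1),
$$\operatorname{Reg}(\hat{\boldsymbol\theta},\mathcal P)\le Cp^{-1+\varepsilon}.$$
Every estimator has worst-case regret at least $c/p$ over the same family.

The main difficulty is that the stopped points may all lie on a curve, where two smooth rules could agree while differing elsewhere. Bayes rules cannot do this. If two of them are close in mean square at a stopping time, they are close along the whole preceding path (Lemma A.2). The roughness of the path then forces their derivatives to be close as well (Lemma A.3).

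*Corollary 4.1.* Suppose the $\theta_i$ are drawn independently from an unknown prior on $[-M,M]$ and the stopping rules do not depend on $\boldsymbol\theta$. Then the same estimator is within $Cp^{-1+\varepsilon}$ of the Bayes risk.

Protection against informative stopping therefore leaves a nearly parametric rate intact when the stopping is in fact ignorable.

## 5. LOWER BOUNDS FOR TUNING AND FOR COORDINATED STOPPING

Consider estimators of the form
$$\tilde\theta_i=\hat\alpha(\tau_i)+\hat\beta(\tau_i)S_i(\tau_i).\tag{5.1}$$
The functions $\hat\alpha$ and $\hat\beta$ may depend on all the records in any way. We require only that they and their first two derivatives be bounded on $[1,T]$ by a fixed number $D$. For a suitable $D$, this covers every data-driven choice from $\mathcal N$ and every data-driven average of its members.

*Theorem 5.1.* For each $D$ and all large $p$, every estimator of the form (5.1) satisfies
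$$\sup\operatorname{Reg}(\tilde{\boldsymbol\theta},\mathcal N)\ge cp^{-1/2},$$
with the supremum as in Theorem 3.3.

It is known that selecting a rule can be slower than averaging rules (Juditsky, Rigollet, and Tsybakov 2008). Here averaging is too slow as well.

Finally, we examine the independence assumption. In a *coordinated scheme*, a random subset of the units is run first, and the stopping rules of the others may depend on the records of that subset. The statistician sees all the records but is not told which came first.

*Theorem 5.2.* For all large $p$, every estimator satisfies
$$\sup\operatorname{Reg}(\tilde{\boldsymbol\theta},\mathcal N)\ge cp^{-1/2},$$
where the supremum is over $\boldsymbol\theta$ satisfying (A) and all coordinated schemes.

## 6. SUMMARY

For independent Gaussian units stopped in $[1,T]$, sample sizes may depend arbitrarily on the means and on the data at little cost in regret. The minimax rate is $(\log p)/p$ against $\mathcal N$ under (A), and $p^{-1+o(1)}$ against $\mathcal P$ under (B). The first rate is beyond the reach of any method that tunes or averages the rules in $\mathcal N$.

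Our benchmark is the risk of the best rule in the stated class. It is not the realized loss, nor the posterior risk under a known informative stopping rule. We have not optimized the constants, given an efficient algorithm for (2.4), or studied numerical performance. It remains open whether $p^\varepsilon$ in Theorem 4.1 can be replaced by a power of $\log p$, and whether reporting the order of sampling removes the obstruction in Theorem 5.2.

## APPENDIX: PROOFS

*Proof of Theorem 3.1.* By (2.3), $\langle z,Hz\rangle=\sum_lw_l\langle z,\Phi^{f_l}\rangle^2\ge0$, so $I+\kappa H$ is invertible. The map $x\mapsto(I+\kappa H)^{-1}(\Pi(x)+\kappa y)$ has nonempty compact convex values, a closed graph, and bounded range. Kakutani's fixed point theorem gives a solution. The solution set is compact and has a closed graph in $(y,H,\mathcal V)$, so a solution can be selected measurably.

Let $r=\hat{\boldsymbol\theta}-\boldsymbol\theta$ and $\delta=\|\hat{\boldsymbol\theta}-v_g\|$. Equation (2.4) says that $\hat{\boldsymbol\theta}-\bar v=\kappa(\zeta-Hr)$ for some $\bar v\in\Pi(\hat{\boldsymbol\theta})$. Hence
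$$\|r\|^2-\|v_g-\boldsymbol\theta\|^2=2\kappa\langle r,\zeta\rangle-2\kappa\langle r,Hr\rangle+2\langle r,\bar v-v_g\rangle-\delta^2.\tag{A.1}$$
If $v_{g'}$ is nearest to $\hat{\boldsymbol\theta}$, then $\|v_{g'}-v_g\|\le2\delta$. Therefore
$$2\langle r,v_{g'}-v_g\rangle\le2\kappa\langle r,Hr\rangle+\frac{|b(g')-b(g)|_w^2}{2\kappa}\le2\kappa\langle r,Hr\rangle+\Gamma+\frac{\delta^2}2 .$$
By averaging, the same bound holds with $\bar v$ in place of $v_{g'}$. Also
$$2\kappa\langle r,\zeta\rangle\le2\kappa\langle v_g-\boldsymbol\theta,\zeta\rangle+2\kappa^2\|\zeta\|^2+\delta^2/2.$$
Substituting both bounds into (A.1) proves the claim. □

For a single feature, put
$$\xi_{jk}=\int_0^{\tau_j}(\dot U_{jk}+\dot U_{j,k-1})\,dW_j,\qquad\zeta_{ij}=\sum_k\Delta_{ik}\xi_{jk}.$$
By (2.2), $(y^f-H^f\boldsymbol\theta)_i=p^{-1}\sum_j\zeta_{ij}$. Given unit $i$, the variables $\zeta_{ij}$ with $j\ne i$ are independent and have mean zero.

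*Lemma A.1.* Consider independent units with $\tau_i\le T$, $G_i(0)=0$, and $dG_i=\alpha_i\,dt+\beta_i\,dW_i$. Suppose $|\beta_i|\le K$ and $E\sup_{t\le T}\alpha_i^4\le K^4a_i^4$, where $a_i\ge1$. Then, for $i\ne j$,
$$E\zeta_{ij}^2\le CK^4Ja_i^2a_j^2,\qquad E\zeta_{ii}^2\le CK^4J^2a_i^4,\qquad E\{U_{iJ}(\tau_i)-G_i(\tau_i)\}^2\le CK^2a_i^2p^{-4}.$$

*Proof.* Take $K=1$ and drop the unit index. We use repeatedly that the matrix $(2^{-|k-k'|/2})$ has bounded operator norm.

We have $\dot U_k(t)=\{G(t)-G(t-h_k)\}/h_k$. Its drift part is at most $\sup|\alpha|$ in absolute value. The martingale parts for $k$ and $k'$ have covariance between $0$ and $\min(h_k,h_{k'})/(h_kh_{k'})$. The Itô isometry and the Burkholder–Davis–Gundy inequality give, for constants $x_k$,
$$E\Big(\sum_kx_k\xi_k\Big)^2\le Ca^2\sum_k\frac{x_k^2}{h_k},\qquad E\xi_k^4\le\frac{Ca^4}{h_k^2}.\tag{A.2}$$

Let $Z(t)\in\mathbb R^{J+1}$ have coordinates $h_k^{-1/2}(U_k-U_{k-1})(t)$. We claim that its Euclidean norm satisfies
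$$E\sup_{t\le T}|Z(t)|^4\le CJ^2a^4.\tag{A.3}$$
Since $U_k(t)=\int_0^t\min\{1,(t-r)/h_k\}\,dG(r)$, the difference $U_k-U_{k-1}$ integrates $dG$ against a kernel in $[0,1]$ that vanishes for $t-r>2Th_k$. The drift thus contributes at most $C\sup|\alpha|$ to $|Z(t)|$, and we may assume $\alpha=0$.

For fixed $t$ and a unit vector $x$, the variable $x\cdot Z(t)$ is a stochastic integral whose quadratic variation is at most $C\sum_{k,k'}|x_kx_{k'}|2^{-|k-k'|/2}\le C$. It is therefore sub-Gaussian with a constant parameter. Take the maximum over a $1/2$-net of the sphere, with at most $5^{J+1}$ points, and over a time grid of mesh $h_J^2$. This maximum has fourth moment at most $CJ^2$. Between grid points, $Z$ is Lipschitz with constant $Ch_J^{-3/2}\sup|G|$. This proves (A.3).

The first assertion follows by conditioning on unit $i$ and applying (A.2) and (A.3). The second follows from $\zeta_{ii}^2\le|Z(\tau)|^2\sum_kh_k\xi_k^2$ and the Cauchy–Schwarz inequality. For the third, sum fourth moments over blocks of length $h_J$. The modulus of continuity of $G$ at lag $h_J$ then has fourth moment at most $Ca^4h_J\le Ca^4p^{-8}$. □

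*Proof of Theorem 3.2.* The features of index $l$ satisfy Lemma A.1 with $a_i=1+|\theta_i|$ and $K_l=C(l+1)\{(1-1/T)/q\}^l$. Since $\sum_lK_l^2<\infty$, all the series involved converge. Minkowski's inequality and (A) give
$$E\|\zeta\|^2\le C(J/p+J^2/p^2)\le CJ/p.$$
The $i$th coordinate of $v_g-\boldsymbol\theta$ depends only on unit $i$ and has $L^2$ norm at most $Ca_i$. Only the terms $\zeta_{ii}$ therefore contribute to $E\langle v_g-\boldsymbol\theta,\zeta\rangle$, which is at most $CJ/p$.

The map $(\gamma,\nu)\mapsto b(g)$ is bounded and Lipschitz into $\ell^2$. Hence $\mathcal V$ is compact, and the last assertion of Lemma A.1 gives
$$E\sup_g\|v_g-\hat{\boldsymbol\theta}^g\|^2\le Cp^{-4}.\tag{A.4}$$

It remains to bound $\Gamma$. For rules $g,g'$ with parameters $(\gamma,\nu)$ and $(\gamma',\nu')$, (3.1) gives
$$g-g'=\frac{(\gamma-\gamma')(s/T+x(t)g')+\nu-\nu'}{1-\gamma x(t)} .$$
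The factor $s/T+x(t)g'$ is at least $1$ when $s\ge T(M+1)$, and at most $-1$ when $s\le-T(M+1)$. On one of these two regions, therefore, $|g-g'|\ge|\gamma-\gamma'|+|\nu-\nu'|$.

At least $p/2$ units have $\theta_i^4\le2M_4$. For each such unit and each region, the unstopped path stays in that region throughout $[1,T]$ with probability at least $c$. Outside an event of probability $Ce^{-cp}$, each region thus contains at least $cp$ stopped points, whatever the stopping rules. On that event,
$$|b(g)-b(g')|_w^2\le C\|\hat{\boldsymbol\theta}^g-\hat{\boldsymbol\theta}^{g'}\|^2\quad\text{for all }g,g'.$$
For a large constant $\kappa$, (A.4) now gives $E\Gamma\le Cp^{-4}+Ce^{-cp}$. Take expectations in Theorem 3.1 and use (A.4) to replace $v_g$ by $\hat{\boldsymbol\theta}^g$. □

The proof of Theorem 3.3 is given after that of Corollary 4.1, together with the other lower bounds. For Theorem 4.1, constants may also depend on $\varepsilon$, and we may assume that $p$ is large.

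Every partial derivative of $g_\pi$ is a joint cumulant of $\theta$ and $-\theta^2/2$ under a distribution on $[-M,M]$. It is therefore bounded uniformly in $(\pi,t,s)$. Direct differentiation gives $\partial_tg_\pi=-\frac12\partial_s^2g_\pi-g_\pi\partial_sg_\pi$. For $g,g'\in\mathcal P$, the difference $\phi=g-g'$ thus satisfies
$$\partial_t\phi=-\tfrac12\partial_s^2\phi-g\,\partial_s\phi-(\partial_sg')\phi.\tag{A.5}$$
The next lemma applies the standard a priori estimate for backward stochastic equations (Pardoux and Peng 1990).

*Lemma A.2.* For a unit with $|\theta|\le M$,
$$E\sup_{t\le\tau}\phi(t,S(t))^2\le CE\,\phi(\tau,S(\tau))^2 .$$

*Proof.* By (A.5), along the path,
$$d\phi=\{(\theta-g)\partial_s\phi-(\partial_sg')\phi\}\,dt+\partial_s\phi\,dW.$$
Here $|\theta-g|\le2M$ and $0\le\partial_sg'\le M^2$. The drift of $e^{(10M^2+1)t}\phi^2$ is therefore at least $\phi^2+\frac12(\partial_s\phi)^2$. Optional stopping gives
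$$\phi(0,0)^2+E\int_0^\tau\{\phi^2+\tfrac12(\partial_s\phi)^2\}\,dt\le CE\,\phi(\tau,S(\tau))^2.$$
Now apply Doob's inequality to the equation for $d\phi$. □

Call a path *regular* if, for every $\delta\in[p^{-4},1]$, its oscillation on every subinterval of $[0,T]$ of length $\delta^2$ lies in $[\delta/L,L\delta]$. A regular path stays in $[-R,R]$.

Under (B), all $p$ unstopped paths are regular with probability at least $1-p^{-2}$. Indeed, after adjusting constant factors it suffices to check polynomially many dyadic intervals. On each, the upper bound fails with probability at most $Ce^{-cL^2}$ by the reflection principle. So does the lower bound, as one sees by cutting the interval into $\lfloor L^2\rfloor$ independent increments.

The next argument follows the idea of Norris's lemma (Norris 1986) in its pathwise form (Hairer and Pillai 2013).

*Lemma A.3.* If a regular path visits the cell of feature $l$ by time $\tau\ge1$, then
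$$|b_l(g)-b_l(g')|\le C\Big\{\rho^m+\rho^{-1}\sup_{t\le\tau}|\phi(t,S(t))|\Big\}.$$

*Proof.* Let $x_r=\rho^r\sup_{t\le\tau}|\partial_s^r\phi(t,S(t))|$ and $N=\max(\rho^m,x_0,\dots,x_{m-1})$. Since the derivatives are bounded, $x_r\le C_rN$ for every $r$.

Differentiating (A.5) shows that $|\partial_t^j\partial_s^k\phi|\le C_{jk}\max_{r\le2j+k}|\partial_s^r\phi|$ pointwise. Taylor expansion about a point of the path, with remainder $O(\rho^m)$, then gives
$$\rho^{2j+k}|\partial_t^j\partial_s^k\phi(t',s')|\le C_{jk}N\tag{A.6}$$
whenever $|t'-t|\le\rho^2$ and $|s'-S(t)|\le\rho$ for some $t\le\tau$. This applies to the center of a visited cell. It thus suffices to show that $N\le\rho^m+x_0/\rho$.

Fix $t\le\tau$ and $u\in[\rho,1]$, and put $\delta=u\rho/L$. By regularity there is $t'\in[0,\tau]$ with
$$|t'-t|\le\delta^2,\qquad\frac{u\rho}{2L^2}\le|S(t')-S(t)|\le u\rho.$$
Expand $\partial_s^r\phi$ between these two points to first order in $s$, and bound the remainder by (A.6). This yields
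$$x_{r+1}\le CL^2(x_r/u+uN).$$
For $r<m$, let $z_r=\max(x_r/N,\rho^2)$. The choice $u=z_r^{1/2}$ gives $z_{r+1}\le CL^2z_r^{1/2}$, and hence $z_r\le(CL^2)^2z_0^{2^{-r}}$.

If $N>\rho^m$, then $z_r=1$ for some $r<m$. Hence $z_0\ge(CL^2)^{-2^m}>\rho$ for large $p$, which means $N\le x_0/\rho$. □

*Proof of Theorem 4.1.* There are $d\le C\rho^{-3}L$ features, and $\rho^m\le p^{-2}$. The coefficients are bounded and weakly continuous in $\pi$, so $\mathcal V$ is compact.

The function $\sum_lb_l(g)f_l$ is bounded by $C$ and is $C\rho^{-2}$-Lipschitz. It is within $C\rho^m$ of $g$ on $[1,T]\times[-R,R]$. The coordinates of $v_g$ are therefore always bounded by $C$. When all paths are regular,
$$\sup_g\|v_g-\hat{\boldsymbol\theta}^g\|\le Cp^{-2}.\tag{A.7}$$

We first bound the noise. Fix $l$, put $\zeta^l=w_l(y^{f_l}-H^{f_l}\boldsymbol\theta)$, and condition on which units visit the cell of $f_l$. The units remain independent, and those that do not visit contribute nothing.

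For a visitor, the conditioning event is determined at the time it first reaches the cell, and its feature process is zero until then. Restart its clock at that time. By the strong Markov property, Lemma A.1 applies conditionally with $K=C\rho^{-2}$ and $a_i=1$. For a visitor $i$ we have $\zeta^l_i=n_l^{-1}\sum_j\zeta_{ij}$, where the sum runs over the $n_l$ visitors. Since the $i$th coordinate of $v_g-\boldsymbol\theta$ is bounded and depends only on unit $i$,
$$E\|\zeta^l\|^2\le C\rho^{-8}J^2/p,\qquad|E\langle v_g-\boldsymbol\theta,\zeta^l\rangle|\le C\rho^{-4}J/p.$$
Summing over $l$ gives
$$2\kappa^2E\|\zeta\|^2+2\kappa E\langle v_g-\boldsymbol\theta,\zeta\rangle\le C\kappa^2d^2\rho^{-8}J^2/p\le C\rho^{-27}/p.\tag{A.8}$$

We next bound $\Gamma$. Round the Taylor coefficients on cells covering $[0,T]\times[-R,R]$ to multiples of $\rho^m$. This shows that $\mathcal P$ has a uniform $C\rho^m$-net on that rectangle with at most $\exp(\rho^{-4})$ elements.

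If $Y$ is a sum of independent variables in $[0,4M^2]$, Chernoff's bound shows that each of the inequalities $Y\le2EY+Cx$ and $EY\le2Y+Cx$ fails with probability at most $e^{-x}$. Take $x=3\rho^{-4}$ and apply them to the sums over units of the two variables in Lemma A.2, for all pairs in the net. With probability at least $1-2p^{-2}$, all paths are regular and
$$\frac1p\sum_i\sup_{t\le\tau_i}(g-g')^2(t,S_i(t))\le C\|\hat{\boldsymbol\theta}^g-\hat{\boldsymbol\theta}^{g'}\|^2+\frac{C\rho^{-4}}p\quad\text{for all }g,g'\in\mathcal P.$$
On this event, Lemma A.3 and (A.7) give
$$|b(g)-b(g')|_w^2\le\frac{Cd}p+\frac1p\sum_i\ \sum_{l\text{ visited by }i}\{b_l(g)-b_l(g')\}^2\le Cd\rho^{-2}\Big(\|v_g-v_{g'}\|^2+\frac{\rho^{-4}}p\Big).$$
For large $p$ we have $Cd\rho^{-2}\le\kappa/4$, so $\Gamma\le\rho^{-4}/p$ on this event. Off it, $\Gamma\le Cd/\kappa\le C$. Theorem 3.1, (A.7), and (A.8) now bound the regret by $C\rho^{-27}/p=Cp^{-1+\varepsilon}$.

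For the lower bound, take all $\tau_i=T$ and all $\theta_i$ equal. A point-mass prior has zero risk, while the minimax risk for a common mean in $[-M,M]$ is at least $c/p$. □

*Proof of Corollary 4.1.* In this case $g_\pi(\tau_i,S_i(\tau_i))$ is the posterior mean under the true prior $\pi$. Average Theorem 4.1 over $\boldsymbol\theta$. □

The three remaining proofs share one construction. Consider a single unit with $\theta\sim N(0,1)$, and let $E_t$ denote conditional expectation given the unstopped path up to time $t$. The posterior is $N(e_t,V_t)$, where $V_t=1/(1+t)$ and $e_t=V_tS(t)$. The process $e_t$ has independent Gaussian increments, with $\operatorname{var}(e_t-e_r)=V_r-V_t$.

Put $z_t(\theta)=(t-1)_+\{\cos(\theta-e_t)-\exp(-V_t/2)\}$. For $r\le t$, Gaussian integration gives
$$\begin{aligned}\bar z(r,t):=E_tz_r&=(r-1)_+\{\exp(-V_t/2)\cos(e_t-e_r)-\exp(-V_r/2)\},\\
E_t[(\theta-e_t)z_r]&=-(r-1)_+V_t\exp(-V_t/2)\sin(e_t-e_r).\end{aligned}\tag{A.9}$$
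From now on, $h_1,\dots,h_n\in(0,1)$ denote scales with $h_{j+1}\le h_j/2$, and $a>0$ is an amplitude. For $1\le t\le T$, define
$$Q^j_t(\theta)=\frac{z_t(\theta)-z_{t-h_j}(\theta)+\bar z(t-h_j,t)}{h_j},\qquad\eta_t=\frac1{16T}+a\sum_j\sup_\theta|Q_t^j(\theta)|.$$
Note that $E_tQ_t^j=0$. Let $\sigma$ be the first time at which $\int_1^t\eta_r\,dr=1/4$, or $T$ if there is none.

For $u\in[-a,a]^n$, stop when $\int_1^t\{\eta_r+\sum_ju_jQ_r^j(\theta)\}\,dr$ first exceeds an independent uniform variable on $[0,1]$, or at $\sigma$ if that comes sooner. The integrand is nonnegative. Write $P_u$ for the resulting joint law of $\theta$ and the record. In what follows, $E_0$ and $E_u$ denote expectations under $P_0$ and $P_u$.

Under $P_0$ the rule does not involve $\theta$, so the posterior is $N(e_\tau,V_\tau)$. Moreover $dP_u/dP_0=1+u\cdot\Lambda$, where
$$\Lambda_j=\frac{Q_\tau^j(\theta)}{\eta_\tau}\ \text{ on }\{\tau<\sigma\},\qquad\Lambda_j=-\frac{\int_1^\sigma Q_r^j(\theta)\,dr}{1-\int_1^\sigma\eta_r\,dr}\ \text{ on }\{\tau=\sigma\}.$$
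Define
$$\psi_j=E_0[\Lambda_j\mid\text{record}],\qquad m_j=E_0[(\theta-e_\tau)\Lambda_j\mid\text{record}].$$
For $\phi(t,s)=\alpha(t)+\beta(t)s$, evaluated at the stopped point, put $\ell_j(\phi)=E_0[m_j\phi]$ and $\|\phi\|_0^2=E_0\phi^2$. Then $E_u[(\theta-e_\tau)\phi]=\sum_ju_j\ell_j(\phi)$.

*Lemma A.4.* If $h_1$ and $a\sum_jh_j^{-1/2}$ are below a small constant, the following hold.

(i) $|u\cdot\psi|\le1/3$ and $E_0\psi_j^2\le Ch_j$.

(ii) $E_0(\sum_jx_jm_j)^2\le C\sum_jx_j^2/h_j$ for all constants $x_j$.

(iii) $|\ell_j(\phi)|\le C(\sup|\alpha|+\sup|\beta|)$, and $\ell_j(\phi_0)\ge c$ for $\phi_0=s/(1+t)^2$.

(iv) If $\alpha$, $\beta$, and their first derivatives are bounded by $D$, then $|\ell_j(\phi)|\le C\|\phi\|_0+CDh_j^{3/4}$.

*Proof.* Write $h=h_j$. Since $E\sup_\theta|Q_t^j|\le Ch^{-1/2}$, Markov's inequality gives $P(\sigma=T)\ge1/2$. Let $\varpi$ be the modulus of continuity of $e_t$ on $[0,T]$ at lag $h$. Summing eighth moments over blocks gives $E\varpi^8\le Ch^3$, so $E\varpi^2\le Ch^{3/4}$.

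(i) On $\{\tau<\sigma\}$ we have $\psi_j=0$, and on $\{\tau=\sigma\}$ we have $|u\cdot\Lambda|\le1/3$. The process $Y_t=E_t\int_1^tQ_r^j\,dr$ is a martingale, so $E_0\psi_j^2\le\frac43EY_\sigma^2\le\frac43EY_T^2$. Direct integration gives
$$Y_T=\frac1h\int_1^T\bar z\big(r,\min(r+h,T)\big)\,dr.$$
By (A.9), the integrand has mean zero and second moment at most $Ch^2$. Its values at points more than $h$ apart are independent. Thus $EY_T^2\le Ch$.

(ii) On $\{\tau<\sigma\}$, (A.9) gives $m_j=F_j(\tau)/\eta_\tau$, where
$$F_j(t)=h^{-1}(t-h-1)_+V_t\exp(-V_t/2)\sin(e_t-e_{t-h}).$$
The only part of $\int_1^\sigma Q^j_r\,dr$ that depends on $\theta$ is $h^{-1}\int_{\sigma-h}^\sigma z_r\,dr$. Hence $|m_j|\le C\min(1,\varpi)$ on $\{\tau=\sigma\}$. It follows that
$$E_0\Big(\sum_jx_jm_j\Big)^2\le16T\int_1^TE\Big(\sum_jx_jF_j(t)\Big)^2dt+C\Big(\sum_j|x_j|\Big)^2.$$
Independence and symmetry of the increments give $|EF_j(t)F_k(t)|\le C\min(h_j,h_k)/(h_jh_k)$. The claim follows because the scales decrease geometrically.

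(iii) The contribution of $\{\tau<\sigma\}$ to $\ell_j(\phi)$ is $E\int_1^T1\{\sigma>t\}F_j(t)\phi(t,S(t))\,dt$. Replace the indicator by $1\{\sigma>t-h\}$, and discard the contribution of $\{\tau=\sigma\}$. The total error is at most
$$CE\Big[\varpi\sup_{\sigma\le t\le\min(\sigma+h,T)}|\phi(t,S(t))|\Big]\le Ch^{3/8}(\sup|\alpha|+\sup|\beta|).\tag{A.10}$$
By independence of the increments, what remains equals
$$\int_1^TP(\sigma>t-h)\,(t-h-1)_+\exp(-V_t/2)\,\beta(t)\,\frac{E[(e_t-e_{t-h})\sin(e_t-e_{t-h})]}h\,dt.\tag{A.11}$$
The last fraction lies between $c$ and $C$. Both claims follow.

(iv) Since $S(t)$ has a uniformly bounded density for $t\in[1,T]$ and $P(\sigma=T)\ge1/2$,
$$\|\phi\|_0^2\ge\frac1{16T}\int_1^TE[1\{\sigma=T\}\phi(t,S(t))^2]\,dt\ge c\int_1^T\beta^2\,dt.$$
So (A.11) is at most $C\|\phi\|_0$ in absolute value. Next, $E\phi(\sigma,S(\sigma))^2\le\frac43\|\phi\|_0^2$. Over the window in (A.10), $\phi$ changes by at most $CD\{\varpi+h(1+\sup|S|)\}$. The left side of (A.10) is therefore at most $C\|\phi\|_0+CDh^{3/4}$. □

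Now draw $u$ uniformly from $\{-a,a\}^n$, and then draw $p$ independent units from $P_u$. Let $\mathbf e$ be the estimator given by $g_{1,0}$. We record three facts.

First, the oracle improves on $\mathbf e$. For $|x|\le1/2$, the rule $g_{1+x,0}-g_{1,0}$ equals $x\phi_0+O(x^2)s$. Let $Z=\sum_ju_j\ell_j(\phi_0)$. By (iii), the risk of $g_{1+x,0}$ under $P_u$ exceeds that of $\mathbf e$ by at most $Cx^2-2xZ$. Taking $x=Z/C$ and using $EZ^2\ge cna^2$, we find that every estimator satisfies
$$E\operatorname{Reg}(\tilde{\boldsymbol\theta},\mathcal N)\ge cna^2+E\|\tilde{\boldsymbol\theta}-\boldsymbol\theta\|^2-E\|\mathbf e-\boldsymbol\theta\|^2.\tag{A.12}$$

Second, the data say little about $u$. By (i), flipping the sign of $u_j$ changes the law of the $p$ records by at most $Cpa^2h_j$ in squared Hellinger distance. For a fair sign with conditional densities $f_\pm$, the posterior mean has second moment
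$$\int\frac{(f_+-f_-)^2}{2(f_++f_-)}\le\int(\sqrt{f_+}-\sqrt{f_-})^2.$$
Revealing the other coordinates of $u$ can only increase this second moment. Hence the posterior mean $\bar u$ given any subset of the records satisfies
$$E\bar u_j^2\le Cpa^4h_j.\tag{A.13}$$

Third, the Gaussian prior violates (A) with probability $O(p^{-4})$. An arbitrary estimator may be projected onto the ball $\|x\|\le M_4^{1/4}$ without increasing its loss under (A), and its loss then has a bounded second moment. Estimators of the form (5.1) have this property already. By the Cauchy–Schwarz inequality, a positive lower bound on the average regret is also a lower bound on the supremum under (A), up to $O(p^{-2})$.

*Proof of Theorem 3.3.* Use all dyadic scales in $[p^{-1/4},p^{-1/8}]$, so that $n\ge c\log p$, and let $a=c_1p^{-1/2}$. Let $\bar u$ be the posterior mean given all records but the $i$th. Given those records, unit $i$ has density $1+\bar u\cdot\Lambda$ relative to $P_0$. With $m$ and $\psi$ evaluated on record $i$, it follows that
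$$E[\theta_i-\mathbf e_i\mid\text{all records}]=\frac{\bar u\cdot m}{1+\bar u\cdot\psi}.$$
By (i), (ii), and (A.13), the second moment of this quantity is at most $C\sum_jE\bar u_j^2/h_j\le Cnpa^4$. No estimator can improve on $\mathbf e$ by more than this amount. So (A.12) is at least $n(cc_1^2-Cc_1^4)/p$, and we choose $c_1$ small. □

*Proof of Theorem 5.1.* Take $n=1$, $h=p^{-1/2}$, and $a=c_1p^{-1/4}$ with $c_1$ small. The rule in (5.1) is $g_{1,0}+\hat\phi$, where the coefficients of $\hat\phi$ lie in a fixed ball of $C^2[1,T]$. This ball has a uniform $p^{-2/3}$-net of logarithmic size $O(p^{1/3})$ (Kolmogorov and Tikhomirov 1961). Here the $O(\cdot)$ terms may depend on $D$.

For fixed $\phi$, the loss difference from $\mathbf e$ is an average of $p$ independent copies of $\phi^2-2\phi(\theta-e_\tau)$. By (i), its mean under $P_u$ is at least $\frac23\|\phi\|_0^2-2u\ell(\phi)$.

Truncate each copy to the event $|\theta|+\sup|S|\le\log p$, which fails with probability at most $C\exp(-c\log^2p)$. The truncated copies are $O(\log^2p)$ and have variance $O(\|\phi\|_0^2\log^2p)$. Bernstein's inequality and the net show that, with probability at least $1-p^{-4}$,
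$$\|\tilde{\boldsymbol\theta}-\boldsymbol\theta\|^2-\|\mathbf e-\boldsymbol\theta\|^2\ge\tfrac13\|\hat\phi\|_0^2-2u\ell(\hat\phi)-O(p^{-2/3}\log^2p).$$
The exceptional event contributes $O(p^{-2})$ to expectations.

On taking expectations we may replace $u$ by its posterior mean $\bar u$. By (iv) and (A.13), the expected loss difference is at least
$$-CE\bar u^2-O(ah^{3/4})-o(p^{-1/2})\ge-Cc_1^4p^{-1/2}-o(p^{-1/2}).$$
Now apply (A.12). □

*Proof of Theorem 5.2.* Use the same $n$, $h$, and $a$, and let subscripts on $\psi$, $\Lambda$, and $m$ now index units. For a set $I$ of units, put $\Psi(I)=\min_\pm\prod_{i\in I}(1\pm a\psi_i)$. Its expectation under $P_0$ is one minus a total variation distance. The Hellinger bound above thus gives $E_0\Psi(I)\ge1/2$ when $c_1$ is small.

For each $\omega=\pm1$, define a scheme as follows. Place each unit in the first group independently with probability $2/3$, and run that group with $u=0$. Compute the average of
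$$\Psi(I_3)\prod_{i\in I_1}(1-\omega a\psi_i)$$
over all partitions of the first group into $I_1$ and $I_3$. This average lies in $[0,1]$, because it equals one when $\Psi(I_3)$ is replaced by the larger quantity $\prod_{I_3}(1+\omega a\psi_i)$. With this probability, run the remaining units $I_2$ with $u=\omega a$. Otherwise run them with $u=0$.

Relative to $P_0^{\otimes p}$, the joint density of $\boldsymbol\theta$ and the records is a function of the records alone, plus the average of
$$\Psi(I_3)\prod_{I_1}(1-\omega a\psi_j)\prod_{I_2}(1+\omega a\Lambda_j)$$
over all $3^p$ partitions. Multiply by $\theta_i-\mathbf e_i$ and integrate out $\boldsymbol\theta$. What remains is the average of
$$1\{i\in I_2\}\,\omega a\,m_i\,\Psi(I_3)\prod_{I_1}(1-\omega a\psi_j)\prod_{I_2\setminus\{i\}}(1+\omega a\psi_j).\tag{A.14}$$
Exchanging $I_1$ with $I_2\setminus\{i\}$ shows that this average is odd in $\omega$. Under a fair mixture of the two schemes, $\mathbf e$ is therefore exactly the Bayes estimator.

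Under scheme $\omega$, however, (A.14) gives $E[(\theta_i-\mathbf e_i)\phi(\tau_i,S_i(\tau_i))]=c_2\,\omega a\,\ell(\phi)$, where $c_2\in[1/6,1/3]$ does not depend on $\phi$. As in the derivation of (A.12), the rule $g_{1+c\omega a,0}$ improves on $\mathbf e$ by at least a constant multiple of $a^2$. Every estimator thus has average regret at least $cp^{-1/2}$, and the third fact above transfers this bound to the supremum under (A). □
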